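# The Computational Complexity of Decision Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of post-processing a $k$-class predictor so that it is *decision calibrated* for every decision-maker who has $K$ actions and best-responds exactly. Polynomially many samples suffice for this task, but the standard algorithm searches for a violated constraint, and that search is known to be intractable. This left open whether some other algorithm is efficient. We determine the complexity for every constant $K$, up to logarithmic factors in the exponent. We give an algorithm that reaches decision calibration error $\varepsilon$ and raises the Brier score by at most $\varepsilon^2$, in time $k^{\tilde O(\sqrt K/\varepsilon)}$. We then show that time $k^{\Omega(1/\varepsilon)}$ is necessary already for two actions. The lower bound is unconditional for statistical query algorithms, and holds for all algorithms under the noisy XOR assumption. Under the same assumption, if the Brier score may not rise at all, then no polynomial-time algorithm reaches even a fixed constant error.

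## 1 Introduction

A single probabilistic classifier often serves many users. A model that identifies the species in a photograph may inform a farmer deciding whether to spray and an inspector deciding whether to hold a shipment. The model has thousands of classes, while each user has a few actions and a private loss function. Each user would like to act as if the predicted probabilities were correct. Full calibration justifies this, but it imposes a number of constraints exponential in the number of classes $k$.

Zhao et al. (2021) introduced *decision calibration* for this situation. It asks that predictions be unbiased on each region where a user takes a given action. These regions are intersections of a few halfspaces, so polynomially many samples suffice. Their algorithm repeatedly finds a biased region and corrects the predictor there. The search step, called *auditing*, is a non-convex problem, and they solve it heuristically.

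Gopalan, Hu and Rothblum (2024) showed that auditing is as hard as agnostically learning halfspaces. Their result does not determine the cost of *producing* a decision-calibrated predictor. An algorithm is free to move the predictions, and it might destroy a biased region without ever locating it. Indeed, the constant predictor $\mathbb E[y]$ is calibrated. The open question is therefore how much computation decision calibration needs when accuracy must be preserved.

We show that the answer is $k^{\tilde\Theta(1/\varepsilon)}$, for calibration error $\varepsilon$, Brier score increase $\varepsilon^2$ and any constant number of actions. This accuracy budget is the price of moving a Bayes-optimal predictor by $\varepsilon$ in Euclidean norm.

**Overview of Paper.**

- Section 2 defines the problem. Section 2.4 shows that a positive accuracy budget is necessary for polynomial time, even at constant calibration error.
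- Section 3 gives the algorithm. We resample each prediction from about $N\approx\varepsilon^{-2}$ randomly weighted draws. We prove that this makes every best-response probability close to a polynomial of degree $\tilde O(\sqrt{KN})$, with no margin assumption on the loss. It then suffices to calibrate against polynomials of that degree.
- Section 3.2 makes the output predictor deterministic.
- Section 4 proves the matching lower bound. The main step shows that an efficient algorithm cannot concentrate its accuracy budget on a hidden direction.

### 1.1 Related Work

**Decision calibration.** Efficient algorithms are known when the losses are listed in advance (Noarov et al., 2025). Tang et al. (2025) treat infinite families of losses for users who respond smoothly, using an optimization oracle. For exact best responses they prove a sample lower bound for auditing, and they note that it does not imply a lower bound for learning.

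The closest work is Gopalan, Hu and Rothblum (2024). Besides the hardness of auditing, they give a $k^{O(1/\varepsilon)}$-time algorithm for *projected smooth* calibration, whose tests are Lipschitz functions of a bounded linear form. They also use random XOR formulas to show that auditing that notion is hard. Lipschitz tests do not control exact best responses, which are discontinuous. Our hard distributions are similar in spirit to theirs, and to those used for halfspace learning by Kalai et al. (2008), Daniely et al. (2013) and Daniely (2016). Our lower bound must in addition handle a predictor chosen by the algorithm.

**Calibration in many dimensions.** Peng (2025) and Fishelson et al. (2025) achieve full online calibration after $k^{\tilde O(1/\varepsilon^2)}$ rounds. In our setting the exponent $O(1/\varepsilon^2)$ is elementary: replace each prediction by $O(1/\varepsilon^2)$ draws from it, and report the mean label for each possible list of draws. Our upper bound takes the square root of this exponent.

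**Patching and noise.** Our first subroutine is low-degree multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022), with projected patches confined to a region as in Du, Ngo and Wu (2025). Using noise to pass from smooth tests to discontinuous ones goes back to Kakade and Foster (2004). See Hartline et al. (2025) and Gopalan et al. (2026) for binary outcomes. The square-root degree of $e^{-Nu}$ on $[0,1]$ is classical (see Sachdeva and Vishnoi, 2014), and we prove a complex, multivariate version. Noarov and Roth (2026) derandomize multicalibrated predictors by fixing sampler seeds, and Section 3.2 uses a simple form of that idea.

## 2 Problem Formulation

**Notation.** Let $[k]=\{1,\dots,k\}$, and let $\Delta_k$ be the probability simplex, with vertices $\mathbf e_1,\dots,\mathbf e_k$. We assume $k,K\ge2$. For $v\in\Delta_k$ and $J=(j_1,\dots,j_D)\in[k]^D$, write $v^J=v_{j_1}\cdots v_{j_D}$. Note that $\sum_J v^J=1$.

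Examples $(x,y)$ are drawn from an unknown distribution $\mathcal D$, with $y\in\{\mathbf e_1,\dots,\mathbf e_k\}$. A predictor maps $x$ to a point of $\Delta_k$. It may be randomized, in which case expectations include its coins.

### 2.1 Accuracy

**Definition 2.1 (Brier score).** $B(q)=\mathbb E\|q(x)-y\|_2^2$.

If $\mathbb E[y\mid x]=p(x)$, then $B(q)-B(p)=\mathbb E\|q(x)-p(x)\|_2^2$.

### 2.2 Decision-Makers and Calibration

A loss is a tuple $\ell=(\ell_1,\dots,\ell_K)$ of vectors in $\mathbb R^k$. Action $a$ costs $\langle\ell_a,y\rangle$. The *best response* $\pi_\ell(v)$ is the smallest $a$ that minimizes $\langle \ell_a,v\rangle$.

**Definition 2.2 (Decision calibration error).**
$$\mathrm{DC}_K(q)=\sup_\ell\sum_{a=1}^K\Big\|\mathbb E\big[(y-q(x))\,\mathbf 1\{\pi_\ell(q(x))=a\}\big]\Big\|_1 .$$

Suppose $\mathrm{DC}_K(q)\le\varepsilon$. Then every user with losses in $[0,1]$ can estimate their expected loss from $q$ to within $\varepsilon$, and has swap regret at most $\varepsilon$. Zhao et al. use the $\ell_2$ norm in place of $\ell_1$. Our results cover both choices, because the upper bounds hold for $\ell_1$ and the lower bounds use a single coordinate.

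### 2.3 Recalibration

**Definition 2.3 (Recalibrator).** An $(\alpha,\gamma)$-*recalibrator* receives a deterministic predictor $p$ and i.i.d. samples from $\mathcal D$. For every $p$ and $\mathcal D$, with probability at least $2/3$, it outputs a predictor $q$ such that
$$\mathrm{DC}_K(q)\le\alpha\qquad\text{and}\qquad B(q)\le B(p)+\gamma .$$
Its running time includes the time needed to evaluate $q$.

For our algorithms we count arithmetic operations and calls to $p$.

### 2.4 Limitations of Prior Guarantees

With an exact auditor, the scheme of Zhao et al. is an $(\alpha,0)$-recalibrator that uses polynomially many samples. We first show that no efficient algorithm has this guarantee.

For $u\in\{\pm1\}^{[t]\times[n]}$ and $x\in[n]^t$, define
$$\chi_u(x)=\prod_{i=1}^t u_{i,x_i},\qquad S_u(x)=\sum_{i=1}^t u_{i,x_i}.$$
An *XOR sample* is a pair $(x,b)$ with $x$ uniform in $[n]^t$. In the *null* case, $b$ is an independent uniform sign. In the *planted* case, a uniform secret $u$ is drawn once. Each sample then has $b=\chi_u(x)$ with probability $3/4$, and $b=-\chi_u(x)$ otherwise.

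**Assumption 2.4 (Noisy XOR).** There is $c_0>0$ such that, for every sufficiently large constant $t$, no $\mathrm{poly}(n)$-time algorithm given $n^{c_0t}$ samples identifies each of the two cases with probability at least $2/3$ for all large $n$.

This is the $t$-partite form of the sparse parity-with-noise assumption (Feige, 2002; Alekhnovich, 2003). It follows from the usual form by keeping the constant fraction of clauses that have one variable in each of $t$ blocks. It is believed for every $c_0<1/2$, and is supported by sum-of-squares lower bounds (Kothari et al., 2017).

**Theorem 2.5.** *Under Assumption 2.4, for every $C$ there is $\gamma>0$ such that no $(1/25,\gamma)$-recalibrator for $K=2$ runs in time $O(k^C)$. In particular, there is no polynomial-time $(1/25,0)$-recalibrator.*

The proof is in Appendix A.

## 3 Calibrating Without an Auditor

Fix $\varepsilon\in(0,1/2]$ and set
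$$N=\Big\lceil \frac{512\ln(2K)}{\varepsilon^2}\Big\rceil,\qquad \eta=\frac{\varepsilon}{32K},\qquad M=\Big\lceil\frac{8K}{\eta}\Big\rceil .$$

**Definition 3.1 (Weighted resampling).** For $v\in\Delta_k$, draw $\nu\sim\mathrm{Poisson}(N)$. Then draw classes $j_1,\dots,j_\nu\sim v$ and weights $\xi_1,\dots,\xi_\nu$ uniform on $\{1+\frac1M,1+\frac2M,\dots,2\}$, all independently. Set
$$\mathrm{Res}(v)=\frac{\sum_i\xi_i\mathbf e_{j_i}}{\sum_i\xi_i}.$$
If $\nu=0$, let $\mathrm{Res}(v)=\mathbf e_j$ for a single draw $j\sim v$.

The probability of any event about $\mathrm{Res}(v)$ is close to a polynomial in $v$ of degree $O(N)$. Our main structural result is that best-response events need much smaller degree.

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Let*
$$D=\Big\lceil C_0\min\Big\{\frac{\sqrt K\,\ln^2(K/\varepsilon)}{\varepsilon},\ \frac{\ln K}{\varepsilon^2}\Big\}\Big\rceil .$$
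*For every $k$, every loss $\ell$ and every action $a$, there is a real polynomial $P$ of degree at most $D$ such that*
$$\big|\Pr[\pi_\ell(\mathrm{Res}(v))=a]-P(v)\big|\le\eta\qquad\text{for all }v\in\Delta_k .$$

The difficulty is that the entries of $\ell$ may span arbitrarily many scales. We condition on the fewer than $K$ draws that dominate the comparisons with action $a$, which fixes the relevant scales. The random weights rule out near-ties at those scales. A Fourier expansion then reduces the claim to approximating Poisson characteristic functions, which decay quickly wherever they oscillate quickly.

### 3.1 The Recalibration Procedure

The procedure has two stages. It first patches $p$ until the residual is almost uncorrelated with all monomials of degree $D$ in the prediction. It then resamples the prediction.

For use in Section 3.2, we allow the procedure to work on a region $W\subseteq\Delta_k$. Write $\mathbb E_W[Z]=\mathbb E[Z\cdot\mathbf 1\{p(x)\in W\}]$, and define $B_W$ and $\mathrm{DC}_{K,W}$ by using $\mathbb E_W$ in place of $\mathbb E$. The main case is $W=\Delta_k$.

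> **Algorithm 1: Patch and Resample**
>
> **Input:** predictor $p$, region $W$, parameters $\varepsilon,\delta\in(0,1/2]$.
>
> 1. Set $\beta=\eta/(3(2e)^D)$, $\ T=\lfloor 2k/\beta^2\rfloor+1$, $\ m=\lceil32\beta^{-2}(k^{D+1}+\ln(T/\delta))\rceil$ and $g=p$.
> 2. Repeat at most $T$ times:
>    - From $m$ fresh samples, compute the empirical estimate $\hat c_J$ of $c_J=\mathbb E_W[(y-g(x))\,g(x)^J]$ for every $J\in[k]^D$.
>    - If $\sum_J\|\hat c_J\|_1\le2\beta$, leave the loop.
>    - Otherwise, wherever $p(x)\in W$, replace $g(x)$ by the Euclidean projection onto $\Delta_k$ of $\ g(x)+\frac\beta k\sum_J g(x)^J\,\mathrm{sign}(\hat c_J)$.
>
> **Output:** $q(x)=\mathrm{Res}(g(x))$.

The function $g$ is stored as its list of patches. It depends on $x$ only through $p(x)$. Proofs for this section are in Appendix B.

**Theorem 3.3.** *For every $\mathcal D$, $p$ and $W$, with probability at least $1-\delta$, Algorithm 1 has the following guarantees.*

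1. *Its sample size, its running time and the time to evaluate $q$ are at most $k^{O(D)}\ln(1/\delta)$.*
2. *Accuracy is preserved: $B_W(q)\le B_W(p)+\varepsilon^2/128$.*
3. *The output is decision calibrated: $\mathrm{DC}_{K,W}(q)\le\varepsilon/4$.*

### 3.2 Deterministic Predictors

The noise can be fixed at training time. We estimate the mean label directly at frequent values of $p(x)$. At all other values, we obtain the coins of $\mathrm{Res}$ by hashing $p(x)$.

**Theorem 3.4.** *Suppose the values of $p$ are encoded by $L$ bits. There is an algorithm with running time $k^{O(D)}\mathrm{poly}(L,\ln(1/\delta))$ that outputs a deterministic function $q$ of $p(x)$. With probability at least $1-\delta$,*
$$\mathrm{DC}_K(q)\le\varepsilon\qquad\text{and}\qquad B(q)\le B(p)+\varepsilon^2 .$$

The proof is in Appendix C.

## 4 A Matching Lower Bound

Our hard predictor spreads half of its mass over $t$ classes, each of which carries a hidden sign. The label is biased according to the parity of these signs. A user who acts on their majority sees a bias of order $t^{-1/2}$.

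An algorithm that knew the signs could move the signed sum by one step at a Brier cost of order $t^{-3}$. So an argument that only uses closeness to $p$ gives the exponent $\gamma^{-1/3}$. We show that the changes made by an efficient algorithm behave as if they were independent of the signs. This raises the cost to order $t^{-2}$ and gives the exponent $\gamma^{-1/2}$.

A *statistical query* algorithm with tolerance $\tau$ (Kearns, 1998) sees no samples. It submits functions $\varphi(x,y)\in[-1,1]$ and receives values within $\tau$ of $\mathbb E\varphi$. It must succeed for every such way of answering.

**Theorem 4.1.** *Let $t\ge9$ be odd, $\alpha\le1/(120\sqrt t)$ and $\gamma\le1/(100t)^2$. Consider any $(\alpha,\gamma)$-recalibrator for $K=2$ actions and $k=tn+2$ classes, where $n\ge2\cdot10^4t^2$.*

1. *If it is a statistical query algorithm with tolerance $\tau$, it makes more than $\tau^2n^t$ queries in the worst case.*
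2. *Suppose Assumption 2.4 holds and $t$ is a sufficiently large constant. If the recalibrator runs in time polynomial in $k$, then it uses more than $n^{c_0t-5}$ samples for infinitely many $n$.*

The proof is in Appendix D. It allows randomized and improper outputs. Duplicating an action shows $\mathrm{DC}_K\ge\mathrm{DC}_2$, so the bounds hold for all $K\ge2$. Taking the largest odd $t\le1/(100\varepsilon)$ gives our main conclusion.

**Corollary 4.2.** *Fix $K\ge2$. There is an $(\varepsilon,\varepsilon^2)$-recalibrator with running time $k^{O(\varepsilon^{-1}\ln^2(1/\varepsilon))}$. Under Assumption 2.4, for every small enough constant $\varepsilon$, every such recalibrator needs time $k^{\Omega(1/\varepsilon)}$.*

**Remark 4.3.** More generally, for constant $K$ the optimal exponent is $\tilde\Theta(\gamma^{-1/2})$ whenever $\alpha^4\le\gamma\le\alpha^2$. For all small $\alpha$ and $\gamma$ it is $\Omega(\min\{\gamma^{-1/2},\alpha^{-2}\})$. Hence, under the assumption, no running time of the form $f(\alpha,\gamma)\cdot\mathrm{poly}(k)$ is possible.

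## 5 Conclusion

For a constant number of actions, decision calibration to error $\varepsilon$ with Brier budget $\varepsilon^2$ takes time $k^{\tilde\Theta(1/\varepsilon)}$. At fixed $\varepsilon$ it is therefore easier than auditing. Efficient algorithms nevertheless need far more samples than unbounded ones. We have not determined the logarithmic factors in the exponent, its optimal growth with $K$, or its value outside the range $\alpha^4\le\gamma\le\alpha^2$.

## References

- M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC 2016.
- A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NeurIPS 2013.
- A. Y. Du, D. D. Ngo, Z. S. Wu. Reconciling model multiplicity for downstream decision making. ICLR 2025.
- U. Feige. Relations between average case complexity and approximation complexity. STOC 2002.
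- M. Fishelson, N. Golowich, M. Mohri, J. Schneider. High-dimensional calibration from swap regret. 2025.
- P. Gopalan, L. Hu, G. Rothblum. On computationally efficient multi-class calibration. COLT 2024.
- P. Gopalan, M. Kim, M. Singhal, S. Zhao. Low-degree multicalibration. COLT 2022.
- P. Gopalan, K. Stavropoulos, K. Talwar, P. Tankala. The importance of being smoothly calibrated. arXiv:2603.16015, 2026.
- J. Hartline, Y. Wu, Y. Yang. Smooth calibration and decision making. FORC 2025.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.
- S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. COLT 2004.
- A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
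- P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC 2017.
- G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. ICML 2025.
- G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
- B. Peng. High dimensional online calibration in polynomial time. 2025.
- S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. Found. Trends Theor. Comput. Sci., 2014.
- J. Tang, J. Wu, Z. S. Wu, J. Zhang. Dimension-free decision calibration for nonlinear loss functions. arXiv:2504.15615, 2025.
- S. Zhao, M. Kim, R. Sahoo, T. Ma, S. Ermon. Calibrating predictions to decisions: a novel approach to multi-class calibration. NeurIPS 2021.

## Appendix A. Proofs of Section 2.4: Limitations of Prior Guarantees

Both of our lower bounds use two special classes $\oplus,\ominus$ and the following inequality. For a predictor $q$ and a vector $w\in\mathbb R^k$, write
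$$\zeta(x)=q(x)-p(x),\qquad R(q)=\mathbb E\|\zeta(x)\|_2^2,\qquad F(q,w)=\mathbb E\,\frac{\langle w,\zeta(x)\rangle^2}{\langle w,p(x)\rangle^2}.$$

**Lemma A.1.** *Suppose $\mathbb E[y\mid x]=p(x)+\chi(x)(\mathbf e_\oplus-\mathbf e_\ominus)/8$ with $\chi(x)\in\{\pm1\}$. Suppose also that $\langle w,p(x)\rangle$ is never zero. Then every $q$ satisfies*
$$\mathrm{DC}_2(q)\ge\frac18\Big(\big|\mathbb E[\chi(x)\mathbf 1\{\langle w,p(x)\rangle>0\}]\big|-F(q,w)\Big)-\sqrt{R(q)} .$$

*Proof.* Take $\ell_1=w$ and $\ell_2=0$. Action 2 is chosen exactly when $\langle w,q(x)\rangle>0$. Coordinate $\oplus$ of the corresponding term in Definition 2.2 is
$$\mathbb E\big[(\chi(x)/8-\zeta_\oplus(x))\,\mathbf 1\{\langle w,q(x)\rangle>0\}\big].$$
The contribution of $\zeta_\oplus$ is at most $\sqrt{R(q)}$ in absolute value. The indicator differs from $\mathbf 1\{\langle w,p(x)\rangle>0\}$ only if $|\langle w,\zeta(x)\rangle|\ge|\langle w,p(x)\rangle|$. By Markov's inequality, this has probability at most $F(q,w)$. ∎

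**Lemma A.2.** *Let $f:\{\pm1\}^t\to[-1,1]$, and let $u$ be uniform. Then $\mathbb E_x f(u_{1,x_1},\dots,u_{t,x_t})$ has mean $\mathbb E f$ and variance at most $t/n$.*

*Proof.* The terms for $x$ and $x'$ are independent unless $x_i=x_i'$ for some $i$. This holds for at most a $t/n$ fraction of the pairs, and each covariance is at most 1. ∎

### A.1 Proof of Theorem 2.5

We use the monomial encoding of Daniely (2016). Take a large odd $t$, and let $m=\lceil2\sqrt t\rceil$ and $d=2m+1$. Let
$$P(s)=\pm\prod_{j=-m}^m(s-2j).$$
Then $|P(s)|\ge1$ at odd integers, and the sign of $P$ alternates along the odd integers in $[-d,d]$. Choose the leading sign so that $\mathrm{sign}\,P(\sum_iz_i)=\prod_iz_i$ for all $z\in\{\pm1\}^t$ with $|\sum_i z_i|\le d$.

Let $\mathcal I$ be the family of subsets of $[t]$ of size at most $d$. The classes are $\oplus$, $\ominus$, and all pairs $(I,x_I)$ with $I\in\mathcal I$ and $x_I\in[n]^I$. Thus $k=O_t(n^d)$. Define
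$$p(x)=\frac1{2|\mathcal I|}\sum_{I\in\mathcal I}\mathbf e_{(I,x_I)}+\frac14(\mathbf e_\oplus+\mathbf e_\ominus).$$
We turn an XOR sample $(x,b)$ into an example as follows. With probability $1/2$, the label is $(I,x_I)$ for a uniform $I\in\mathcal I$. Otherwise it is $\oplus$ if $b=1$ and $\ominus$ if $b=-1$.

In the null case $\mathbb E[y\mid x]=p(x)$. A successful run therefore has $R(q)\le\gamma$.

In the planted case Lemma A.1 applies with $\chi=\chi_u$. The multilinear expansion of $P(\sum_iz_i)$ gives a vector $w$ with $\langle w,p(x)\rangle=P(S_u(x))$ and $\|w\|_\infty=O_t(1)$. For uniform $z$, Chebyshev's inequality gives $\Pr[|\sum_iz_i|>d]\le1/16$. By Lemma A.2, with probability $1-o(1)$ over $u$,
$$\mathbb E_x[\chi_u(x)\mathbf 1\{\langle w,p(x)\rangle>0\}]\ge0.4 .$$
The entries of $\zeta(x)$ sum to zero, and its negative entries lie in the support of $p(x)$. Hence $\|\zeta(x)\|_1\le2\sqrt{|\mathcal I|+2}\,\|\zeta(x)\|_2$, and so $F(q,w)=O_t(R(q))$. For small enough $\gamma=\gamma(t)$, Lemma A.1 now shows that $R(q)\le3\gamma$ implies $\mathrm{DC}_2(q)>1/25$. A successful run therefore has $R(q)>3\gamma$.

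We can estimate $R(q)$ by sampling $x$ ourselves. A majority vote over a constant number of runs then distinguishes the two cases, using $O_t(n^{Cd})$ samples. Since $d=O(\sqrt t)$, this contradicts Assumption 2.4 when $t$ is large. ∎

## Appendix B. Proofs of Section 3: Calibrating Without an Auditor

We begin with a damped oscillation in one variable.

**Lemma B.1.** *Let $0\le A\le2N$, $\ \Theta^2\le4N(A+1)$ and $1\le\Lambda\le N$. On $[0,1]$, the function $u\mapsto e^{-(A+i\Theta)u}$ is within $2e\sqrt N e^{-2\Lambda}$ of a polynomial of degree $\lceil4\sqrt{N\Lambda}\rceil$.*

*Proof.* Substitute $u=(1-\cos\phi)/2$. This gives an even, entire, $2\pi$-periodic function $G(\phi)$. Let $\tau=\sqrt{\Lambda/N}\le1$. For $\phi=\phi_0\pm i\tau$ with $\phi_0$ real, put $\sigma=|\sin(\phi_0/2)|$. Then
$$\operatorname{Re}u\ge\sigma^2-\tfrac12(\cosh\tau-1),\qquad|\operatorname{Im}u|\le\sigma\sinh\tau .$$
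The AM–GM inequality and the bound on $\Theta$ give $|\Theta|\sigma\sinh\tau\le(A+1)\sigma^2+N\sinh^2\tau$. Therefore
$$\ln|G(\phi)|\le\sigma^2+N(\cosh\tau-1+\sinh^2\tau)\le1+2N\tau^2=1+2\Lambda .$$
Shifting the contour shows that the $h$-th Fourier coefficient of $G$ has modulus at most $e^{1+2\Lambda-|h|\tau}$. The Fourier series truncated at $d=\lceil4\sqrt{N\Lambda}\rceil$ is a polynomial of degree $d$ in $\cos\phi$, and hence in $u$. Its error is at most $(2/\tau)e^{1+2\Lambda-d\tau}\le2e\sqrt Ne^{-2\Lambda}$. ∎

Grouping the classes by their rate of oscillation extends this to the simplex, with no dependence on $k$.

**Lemma B.2.** *Let $z\in\mathbb C^k$ satisfy $|z_j|\le1$ for all $j$, and let $\ln(11N)\le\Lambda\le N$. On $\Delta_k$, the function*
$$E_z(v)=\exp\Big(-N\sum_jv_j(1-z_j)\Big)$$
*is within $e^{-\Lambda}$ of a polynomial of degree $O(\sqrt{N\Lambda}\,\ln N)$.*

*Proof.* Write $1-z_j=\rho_j+i\theta_j$. The bound $|z_j|\le1$ gives $|\theta_j|\le1$ and $\theta_j^2/2\le\rho_j\le2$.

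Let $h^*=\lceil\frac12\log_2N\rceil$ and $s_h=2^{-h}$. For $0\le h<h^*$ and each choice of sign, define
$$C_{h,\pm}=\{j:s_h/2<\pm\theta_j\le s_h\},\qquad A_h=Ns_h^2/4 .$$
Also define $C_{h^*,\pm}=\{j:0<\pm\theta_j\le s_{h^*}\}$ and $A_{h^*}=0$. The linear forms
$$u_{h,\pm}(v)=\sum_{j\in C_{h,\pm}}v_j|\theta_j|/s_h$$
take values in $[0,1]$ on $\Delta_k$. For $j\in C_{h,\pm}$ we have $N\rho_j\ge A_h|\theta_j|/s_h$. Hence
$$N\sum_jv_j\rho_j-\sum_{h,\pm}A_hu_{h,\pm}(v)=2Nu_0(v)$$
for another linear form $u_0$ with values in $[0,1]$. It follows that
$$E_z(v)=e^{-2Nu_0(v)}\prod_{h,\pm}e^{-(A_h\pm iNs_h)\,u_{h,\pm}(v)} .$$

Every factor has modulus at most 1. Every factor also meets the hypothesis of Lemma B.1, because $(Ns_h)^2=4NA_h$ for $h<h^*$ and $(Ns_{h^*})^2\le N$. There are at most $\log_2N+5$ factors, and this is at most $\sqrt N$ since $N\ge512$.

Replace each factor by its polynomial from Lemma B.1. The product has the claimed degree. Its error is at most
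$$\big(1+2e\sqrt Ne^{-2\Lambda}\big)^{\sqrt N}-1\le4eNe^{-2\Lambda}\le e^{-\Lambda}.\qquad∎$$

### B.1 Proof of Theorem 3.2

Let $T_a(v)=\Pr[\pi_\ell(\mathrm{Res}(v))=a]$. The events $\nu=0$ and $\nu>4N$ each have probability at most $e^{-N}\le\eta/16$. Conditioned on $\nu$, the probability of choosing $a$ is a polynomial in $v$ of degree $\max\{\nu,1\}$. Dropping the terms with $\nu>4N$ shows that degree $4N$ always suffices. This is the second bound in the minimum. We now prove the first.

**Step 1: normalizing the comparisons.** For $b\ne a$, let $w^b=\ell_b-\ell_a$. When $\nu\ge1$, let $H_b=\max_i|w^b_{j_i}|$. If $H_b>0$, define
$$Z_b=\frac1{H_b}\sum_i\xi_iw^b_{j_i}.$$
If $H_b=0$, then actions $a$ and $b$ are tied. In that case set $Z_b=1$ if $b>a$ and $Z_b=-1$ if $b<a$. Provided no $Z_b$ is zero, action $a$ is chosen exactly when every $Z_b$ is positive.

Suppose $H_b>0$. Condition on everything except the weight $\xi_i$ of the first draw that attains $H_b$. Then $Z_b$ equals $\pm\xi_i$ plus a constant. At most one of the $M$ values of $\xi_i$ gives $|Z_b|<1/(2M)$. So, except with probability $2e^{-N}+K/M\le\eta/4$, we have $\nu\ge1$ and
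$$1/(2M)\le|Z_b|\le8N\qquad\text{for all }b\ne a. \tag{1}$$

**Step 2: a Fourier expansion.** Consider the square wave of period $32N$ that equals 1 on $(0,16N)$ and 0 on $(-16N,0)$. Let $\psi$ be its Fejér mean of order $d=\lceil128KNM/\eta\rceil$. Then $0\le\psi\le1$, and $\psi$ is a sum of $2d+1$ complex exponentials with coefficients of modulus at most 1.

The normalized Fejér kernel has mass at most $\pi/((d+1)\theta)$ at angles larger than $\theta$ in absolute value. Every point in the range (1) is at angle at least $\pi/(32NM)$ from the jumps. So $|\psi(Z)-\mathbf 1\{Z>0\}|\le\eta/(4K)$ on that range. Consequently the function
$$\tilde T(v)=\mathbb E\Big[\mathbf 1\{\nu\ge1\}\prod_{b\ne a}\psi(Z_b)\Big]$$
satisfies $|T_a(v)-\tilde T(v)|\le\eta/2$ for all $v$.

**Step 3: conditioning on the dominant draws.** Give each draw an independent uniform mark $U_i\in[0,1]$, and write $\omega_i=(j_i,\xi_i,U_i)$. The *$b$-leader* is the draw that maximizes $(|w^b_{j_i}|,U_i)$ in lexicographic order. It is almost surely unique. Let $I$ be the set of indices that lead for some $b$, so that $1\le|I|\le K-1$. By exchangeability,
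$$\tilde T(v)=\sum_{r=1}^{K-1}\sum_{\nu\ge r}\frac{e^{-N}N^\nu}{\nu!}\binom\nu r\,\mathbb E\Big[\mathbf 1\{I=[r]\}\prod_b\psi(Z_b)\ \Big|\ \nu\Big].$$

Fix $\omega=(\omega_1,\dots,\omega_r)$. The event $I=[r]$ is the conjunction of two conditions:

- Each of the first $r$ draws is a leader among those $r$ draws. This depends only on $\omega$.
- Each later draw lies in the set $\mathcal R(\omega)$ of triples that lose, for every $b$, to the $b$-leader of $\omega$.

On this event every $H_b$ is determined by $\omega$. Expand $\prod_b\psi(Z_b)$ into $(2d+1)^{K-1}$ terms, indexed by $h$. Each term has the form
$$c(\omega,h)\prod_{i>r}\lambda_{\omega,h}(\omega_i),\qquad |c(\omega,h)|\le1,\quad|\lambda_{\omega,h}|=1 .$$
We absorb the indicator of the first condition into $c(\omega,h)$. Define $z=z(\omega,h)\in\mathbb C^k$ by
$$z_j=\mathbb E_{\xi,U}\big[\mathbf 1\{(j,\xi,U)\in\mathcal R(\omega)\}\,\lambda_{\omega,h}(j,\xi,U)\big].$$
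Then $|z_j|\le1$, and $z$ depends on neither $v$ nor $\nu$. The later draws are i.i.d., so they contribute the factor $(\sum_jv_jz_j)^{\nu-r}$. Summing over $\nu$ gives
$$\tilde T(v)=\sum_{r=1}^{K-1}\frac{N^r}{r!}\sum_{j_1,\dots,j_r}v_{j_1}\cdots v_{j_r}\ \mathbb E_{\xi_{1:r},U_{1:r}}\Big[\sum_hc(\omega,h)\,E_{z(\omega,h)}(v)\Big]. \tag{2}$$

**Step 4: approximating each term.** The total weight of the functions $E_z$ in (2) is at most $KN^K(2d+1)^K$. Set
$$\Lambda=\ln\big(11N\cdot 2KN^K(2d+1)^K/\eta\big)=O(K\ln(K/\varepsilon)).$$
If $\Lambda\le N$, replace each $E_z$ by the polynomial of Lemma B.2, which depends measurably on $z$, and take the real part. The result is within $\eta/2$ of $\tilde T$. Its degree is $K+O(\sqrt{N\Lambda}\ln N)$, and $K\le\Lambda\le\sqrt{N\Lambda}$. If $\Lambda>N$, use the earlier polynomial of degree $4N\le4\sqrt{N\Lambda}$. In both cases the degree is $O(\sqrt K\ln^2(K/\varepsilon)/\varepsilon)$. ∎

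### B.2 Proof of Theorem 3.3

We need three standard facts. The first bounds the cost of resampling.

**Lemma B.3.** *Let $V=\mathrm{Res}(v)$. Then $\mathbb EV=v$ and $\mathbb E\|V-v\|_2^2\le\varepsilon^2/128$. Moreover, $\mathbb E\max_a\langle s_a,v-V\rangle\le\varepsilon/8$ for all $s_1,\dots,s_K\in[-1,1]^k$.*

*Proof.* Given $\nu$ and the weights, $V=\sum_i\lambda_i\mathbf e_{j_i}$ is a fixed convex combination of independent draws from $v$. Thus $\mathbb EV=v$. The coefficients satisfy $\sum_i\lambda_i^2\le4/(\nu+1)$, and $\mathbb E[1/(\nu+1)]\le1/N$. This gives $\mathbb E\|V-v\|_2^2\le4/N\le\varepsilon^2/128$.

By Hoeffding's lemma, each $\langle s_a,v-V\rangle$ is conditionally sub-Gaussian with variance proxy $\sum_i\lambda_i^2$. The maximal inequality and Jensen's inequality bound the expected maximum by $\sqrt{8\ln K/N}\le\varepsilon/8$. ∎

The second bounds the coefficients of a bounded polynomial.

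**Lemma B.4.** *Let $P$ have degree at most $D$, with $|P|\le2$ on $\Delta_k$. Then on $\Delta_k$ we can write $P(v)=\sum_{J\in[k]^D}P_Jv^J$ with $|P_J|\le2(2e)^D$.*

*Proof.* Multiply monomials by powers of $\sum_jv_j$ to make $P$ homogeneous of degree $D$. Let $(P_J)$ be its symmetric coefficient tensor. The polarization identity says
$$P_J=\frac1{D!}\sum_{S\subseteq[D]}(-1)^{D-|S|}P\Big(\sum_{i\in S}\mathbf e_{j_i}\Big).$$
By homogeneity, each summand is at most $2D^D$ in absolute value. Finally, $D^D/D!\le e^D$. ∎

The third describes the patching loop.

**Lemma B.5.** *With probability at least $1-\delta$, the loop of Algorithm 1 ends with $B_W(g)\le B_W(p)$ and $\sum_J\|c_J\|_1\le3\beta$.*

*Proof.* Each sample contributes an array with $k^{D+1}$ entries and $\ell_1$ norm at most 2. So the error $\sum_J\|\hat c_J-c_J\|_1$ has mean at most $2\sqrt{k^{D+1}/m}\le\beta/2$. By McDiarmid's inequality, it exceeds $\beta$ with probability at most $e^{-m\beta^2/32}\le\delta/T$. Assume that this happens in no round.

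If the stopping test succeeds, then $\sum_J\|c_J\|_1\le3\beta$. Otherwise, let $f(x)=\sum_Jg(x)^J\mathrm{sign}(\hat c_J)\in[-1,1]^k$. Then
$$\mathbb E_W\langle f(x),y-g(x)\rangle=\sum_J\langle\mathrm{sign}(\hat c_J),c_J\rangle\ge\beta .$$
Projection onto $\Delta_k$ does not increase the distance to $y$. So the patch lowers $B_W$ by at least $2\beta^2/k-(\beta/k)^2k=\beta^2/k$. Since $0\le B_W\le2$, there are at most $T-1$ patches, and the stopping test succeeds in some round. ∎

*Proof of Theorem 3.3.* We have $K/\varepsilon\le2^{O(D)}$, and therefore $1/\beta\le k^{O(D)}$. Evaluating $g$ takes $Tk^{O(D)}$ operations. This gives the first claim.

Assume the event of Lemma B.5, and write $g=g(x)$ and $V=\mathrm{Res}(g)$. Given $x$, the vector $V$ has mean $g$ and is independent of $y$. Hence $B_W(q)=B_W(g)+\mathbb E_W\|V-g\|_2^2$, and Lemma B.3 gives the second claim.

For the third claim, fix $\ell$. For suitable sign vectors $s_a\in\{\pm1\}^k$, the sum in Definition 2.2 equals
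$$\mathbb E_W\langle s_{\pi_\ell(V)},y-V\rangle=\sum_a\mathbb E_W\big[\langle s_a,y-g\rangle\,T_a(g)\big]+\mathbb E_W\langle s_{\pi_\ell(V)},g-V\rangle .$$
The last term is at most $\varepsilon/8$ by Lemma B.3. Replacing $T_a$ by the polynomial of Theorem 3.2 changes the $a$-th summand by at most $2\eta$. After this replacement, Lemmas B.4 and B.5 bound the summand by $2(2e)^D\cdot3\beta=2\eta$. The total is at most $4K\eta+\varepsilon/8=\varepsilon/4$. ∎

## Appendix C. Proofs of Section 3.2: Deterministic Predictors

We prove Theorem 3.4 with failure probability $4\delta$. Rescaling $\delta$ gives the stated form.

**A finite sampler.** Truncate $\nu$ at $4N$ and carry out the draws to finite precision. This gives a sampler $\mathrm{Res}'(v;\cdot)$ that uses $\mathrm{poly}(k,K,1/\varepsilon)$ random bits. For every $v$, it is within total variation distance $\varepsilon^2/64$ of $\mathrm{Res}(v)$. Its outputs lie in a fixed set $\mathcal V$ with $|\mathcal V|\le(kM+1)^{4N}$.

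A *test* is a map $v\mapsto s_{\pi_\ell(v)}$ on $\mathcal V$, where $s_1,\dots,s_K\in\{\pm1\}^k$. The map $\pi_\ell$ is determined by at most $K^2$ homogeneous halfspaces. By Sauer's lemma, there are at most $\Gamma=2^{kK}(|\mathcal V|+1)^{kK^2}$ tests. Let $r$ be the smallest even integer that is at least $\ln(2(\Gamma+1)/\delta)$, and let $\theta=\varepsilon^4/(2000r)$. Both $r$ and $1/\theta$ are polynomial in $k$, $K$, $1/\varepsilon$ and $\ln(1/\delta)$.

For each value $u$ of $p(x)$, let $m_u$ be its probability and $\bar y_u$ its conditional mean label.

**Frequent values.** Draw $O(\theta^{-1}\ln(1/(\theta\delta)))$ samples. Let $H$ be the set of values with empirical frequency at least $\theta/2$, so that $|H|\le2/\theta$. By the Chernoff bound, with probability at least $1-\delta$, every $u\notin H$ has $m_u<\theta$.

Next draw $O(\varepsilon^{-4}(k|H|+\ln(1/\delta)))$ fresh samples. With probability at least $1-\delta$, the empirical law of $(p(x),y)$ on $H\times[k]$ has $\ell_1$ error at most $\varepsilon^2/32$. For $u\in H$, let $\hat m_u$ be its empirical frequency. Let $q(u)$ be its empirical mean label, or $u$ itself if $\hat m_u=0$. Then
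$$\sum_{u\in H}m_u\|q(u)-\bar y_u\|_1\le\sum_{u\in H}\big(|m_u-\hat m_u|+\|\hat m_uq(u)-m_u\bar y_u\|_1\big)\le\frac{\varepsilon^2}{16}.$$
So $H$ contributes at most $\varepsilon^2/16$ to the calibration error. It also contributes at most $\varepsilon^2/16$ to $B(q)-B(p)$, because $\bar y_u$ minimizes the squared loss given $p(x)=u$.

**Rare values.** Run Algorithm 1 with $W=\Delta_k\setminus H$ to obtain $g$. Theorem 3.3 applies with probability at least $1-\delta$. Draw an $r$-wise independent hash function $h$ from $L$-bit strings to seeds, for example a random polynomial of degree less than $r$ over a large binary field. For $u\in W$, set $q(u)=\mathrm{Res}'(g(u);h(u))$.

For a fixed test, consider
$$X=\sum_{u\in W}m_u\big\langle s_{\pi_\ell(q(u))},\,\bar y_u-q(u)\big\rangle .$$
Theorem 3.3 and the total variation bound give $\mathbb E_hX\le\varepsilon/4+\varepsilon^2/16$.

The summands lie in $[-2m_u,2m_u]$, and $\sum_{u\in W}m_u^2\le\theta$. If they were fully independent, $X$ would be sub-Gaussian with variance proxy $4\theta$. Its $r$-th central moment would then be at most $2(4r\theta)^{r/2}$. This moment is the same under $r$-wise independence. By Markov's inequality,
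$$\Pr\big[|X-\mathbb E_hX|>\varepsilon^2/8\big]\le2(256r\theta/\varepsilon^4)^{r/2}\le2e^{-r}.$$
The same deviation bound holds for $B_W(q)$, whose mean is at most $B_W(p)+\varepsilon^2/128+\varepsilon^2/32$. By a union bound, all $\Gamma+1$ deviations are at most $\varepsilon^2/8$ with probability at least $1-\delta$.

Adding the contributions of $H$ and $W$ gives $\mathrm{DC}_K(q)\le\varepsilon/4+\varepsilon^2/4\le\varepsilon$ and $B(q)\le B(p)+\varepsilon^2$. ∎

## Appendix D. Proofs of Section 4: A Matching Lower Bound

We may assume $\gamma=1/(100t)^2$. The classes are $([t]\times[n])\cup\{\oplus,\ominus\}$. The feature $x$ is uniform in $[n]^t$, and
$$p(x)=\frac1{2t}\sum_{i=1}^t\mathbf e_{(i,x_i)}+\frac14(\mathbf e_\oplus+\mathbf e_\ominus).$$
Under the distribution $\mathcal D_0$, we have $\mathbb E[y\mid x]=p(x)$. For $w\in\{\pm1\}^{[t]\times[n]}$, the distribution $\mathcal D_w$ has
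$$\mathbb E[y\mid x]=p(x)+\chi_w(x)(\mathbf e_\oplus-\mathbf e_\ominus)/8 .$$
We set $w_\oplus=w_\ominus=0$. Then $\langle w,p(x)\rangle=S_w(x)/(2t)$, which is nonzero because $t$ is odd. We use $\zeta$, $R$ and $F$ from Appendix A, and write
$$\mu=2^{-(t-1)}\binom{t-1}{(t-1)/2}\ge\frac1{\sqrt{2t}} .$$

First, a calibrated predictor close to $p$ must move substantially along $w$.

**Lemma D.1.** *For at least a $0.99$ fraction of the vectors $w$, the following holds. If $R(q)\le3\gamma$, and $\mathrm{DC}_2(q)\le\alpha$ under $\mathcal D_w$, then $F(q,w)\ge\mu/5$.*

*Proof.* Let $z$ be uniform in $\{\pm1\}^t$, and average $\prod_iz_i\cdot\mathbf 1\{\sum_iz_i>0\}$ over $z_t$. The result is zero unless the other signs sum to zero. That event has probability $\mu$, and on it the result is $(-1)^{(t-1)/2}/2$. So the mean has absolute value $\mu/2$. By Lemma A.2 and Chebyshev's inequality,
$$\big|\mathbb E_x[\chi_w(x)\mathbf 1\{S_w(x)>0\}]\big|\ge0.4\mu$$
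except with probability $100t/(n\mu^2)\le0.01$ over $w$.

Both $\alpha$ and $\sqrt{3\gamma}$ are at most $\mu/80$. Lemma A.1 therefore gives $F(q,w)\ge0.4\mu-8\cdot2\mu/80=\mu/5$. ∎

Second, a predictor chosen independently of $w$ does not move that much.

**Lemma D.2.** *For every fixed $q$ and uniform $w$, we have $\mathbb E_wF(q,w)\le12t^2\mu\,R(q)$.*

*Proof.* Fix $x$, and write $S=S_w(x)$. It suffices to show that the matrix $\mathbb E_w[ww^\top/S^2]$ has eigenvalues at most $3\mu$.

Every value of $S$ has probability at most $\mu$. So the nonzero diagonal entries equal
$$\sigma:=\mathbb E[S^{-2}]\le\mu\sum_{s\text{ odd}}s^{-2}=\pi^2\mu/4 .$$
An off-diagonal entry vanishes unless both classes are among the $t$ classes $(i,x_i)$. Within that block, the off-diagonal entries have a common value $c$. Summing the block gives $t\sigma+t(t-1)c=1$.

The eigenvalues of the block are thus $1/t$ and $\sigma-c$. Jensen's inequality gives $1/t\le\sigma$. Also $\sigma-c\le\sigma t/(t-1)\le3\mu$, since $t\ge9$. ∎

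### D.1 Proof of Theorem 4.1, Part 1

Suppose the algorithm makes at most $\tau^2n^t$ queries. Fix a query $\varphi$. The functions $w\mapsto\chi_w(x)$ are orthonormal, so
$$\mathbb E_w\big(\mathbb E_{\mathcal D_w}\varphi-\mathbb E_{\mathcal D_0}\varphi\big)^2=\frac{n^{-2t}}{64}\sum_x\big(\varphi(x,\mathbf e_\oplus)-\varphi(x,\mathbf e_\ominus)\big)^2\le\frac{n^{-t}}{16}.$$

Run the algorithm with exact answers for $\mathcal D_0$, and let $q$ be its output. Run it again with the same coins on $\mathcal D_w$, for a uniform $w$. In the second run, give the $\mathcal D_0$ answer whenever that answer is valid, and the exact answer otherwise. By Chebyshev's inequality and a union bound, the two runs coincide with probability at least $15/16$.

Each run succeeds with probability at least $2/3$. So with probability at least $1/3-1/16-0.01>1/4$, both runs succeed, they coincide, and Lemma D.1 applies to $w$. In that case $R(q)\le\gamma$ and $F(q,w)\ge\mu/5$. Hence
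$$\mathbb E\big[F(q,w)\,\mathbf 1\{R(q)\le\gamma\}\big]\ge\mu/20 .$$
But $q$ is independent of $w$. Lemma D.2 bounds the same expectation by $12t^2\mu\gamma=0.0012\mu$, a contradiction. ∎

### D.2 Proof of Theorem 4.1, Part 2

For a general algorithm, $q$ can depend on $w$. A distinguisher also cannot compute $F(q,w)$, because it does not know $w$. We estimate $F$ from $3t$ bits of the secret, whose positions are hidden from the algorithm.

Suppose the recalibrator uses $s\le n^{c_0t-5}$ samples for all large $n$. A *trial* uses $s$ fresh XOR samples and has three steps.

**Step 1: relabeling.** Draw independent uniform permutations $\pi_1,\dots,\pi_t$ of $[n]$ and uniform signs $r\in\{\pm1\}^{[t]\times[n]}$. Convert each XOR sample $(v,b)$ into an example with $x_i=\pi_i^{-1}(v_i)$. With probability $1/2$, its label is $(i,x_i)$ for a uniform $i$. Otherwise the label is $\oplus$ if $b\chi_r(x)=1$, and $\ominus$ if not. Run the recalibrator on these examples to obtain $q$.

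For a fixed $u$, define $w_{i,j}=r_{i,j}\,u_{i,\pi_i(j)}$. Conditioned on the permutations, $w$ is uniform.

- In the planted case with secret $u$, the examples are i.i.d. from $\mathcal D_w$.
- In the null case, for any $u$, the examples are i.i.d. from $\mathcal D_0$ and independent of $w$.

In both cases, $(w,q)$ is independent of the permutations.

**Step 2: testing closeness.** Using fresh uniform values of $x$, estimate $R(q)$ to within $\gamma$, with failure probability at most $\gamma$. Let $G=1$ if the estimate is at most $2\gamma$, and let $G=0$ otherwise. Since $R(q)\le2$, we have $\mathbb E[G\,R(q)]\le5\gamma$.

**Step 3: estimating $F$.** Let $x^*_i=\pi_i^{-1}(1)$ and $A=\{(i,j):\pi_i(j)\le3\}$. For classes $a,a'\in[t]\times[n]$, let $\kappa_{aa'}=\Pr[a,a'\in A\mid x^*]$. This probability is explicit, and is at least $n^{-2}$. Evaluate $\zeta=q(x^*)-p(x^*)$, and set
$$Y(u)=G\cdot\frac{4t^2}{S_w(x^*)^2}\sum_{a,a'\in A}\frac{w_aw_{a'}\zeta_a\zeta_{a'}}{\kappa_{aa'}} .$$
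This quantity depends on $u$ only through the $3t$ bits $u_{i,j}$ with $j\le3$. We compute it for all $8^t$ values of these bits. Since $\|\zeta\|_1\le2$, we have $|Y(u)|\le16t^2n^2$.

The permutations are independent of $(w,q,G)$. Averaging over $A$ given $x^*$ therefore turns the double sum into $\langle w,\zeta\rangle^2$. Averaging next over the uniform $x^*$ gives
$$\mathbb E\,Y(u)=\mathbb E[G\,F(q,w)].$$
This identity holds for every $u$ in the null case, and for the true secret in the planted case.

**The null case.** A successful run has $R(q)\le\gamma$, so $\mathbb EG\ge\frac23(1-\gamma)\ge0.66$. The pair $(q,G)$ is independent of $w$. By Lemma D.2, for every $u$,
$$\mathbb E\,Y(u)\le12t^2\mu\cdot5\gamma=0.006\mu .$$

**The planted case.** Suppose $\mathbb EG\ge1/2$. With probability at least $1/2-1/3-0.01-\gamma\ge0.15$, the following all hold: $G=1$, the run succeeds, $R(q)\le3\gamma$, and Lemma D.1 applies to $w$. Since $F\ge0$, the true secret satisfies
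$$\mathbb E\,Y(u)\ge0.15\cdot\mu/5=0.03\mu .$$

**The distinguisher.** Run $O_t(n^4)$ trials. They are i.i.d. given the secret. Report "planted" if the average of $G$ is below $0.58$, or if the average of $Y$ exceeds $0.018\mu$ for one of the $8^t$ guesses. Otherwise report "null".

By Hoeffding's inequality and a union bound over the guesses, the answer is correct with probability at least $2/3$ in each case. The distinguisher runs in polynomial time. It uses $O_t(n^4s)$ samples, which is at most $n^{c_0t}$ for large $n$. This contradicts Assumption 2.4. ∎
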